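\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\expo}{Expo}
\newcommand{\NM}{\mathsf{NM}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sub}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title[Noisy Max Mechanisms Simulate One Another]{Report-Noisy-Max Mechanisms with Matching Exponential Tails Simulate One Another Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Permute-and-Flip, Exponential Mechanism, Report Noisy Max, Bernoulli Factory}

\begin{document}

\begin{abstract}
Permute-and-flip is known to coincide with report noisy max with exponential noise. We extend this equivalence to every bounded noise density that is $ce^{-x}(1+O(e^{-\alpha x}))$ at $+\infty$ and $O(e^{\beta x})$ at $-\infty$, where $\alpha>1/2$ and $\beta>1$. Each of the resulting mechanisms can be sampled exactly from a constant expected number of runs of any other, regardless of the number of outcomes. Both thresholds are sharp, and Laplace noise lies just outside the family.
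\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many differentially private algorithms contain a step that picks a good outcome from a public list, using scores computed from confidential data. The usual tool is Report Noisy Max \cite{dr}, which perturbs each score independently and reports the winner. Every noise distribution gives a mechanism of this kind. Gumbel noise gives the Exponential Mechanism \cite{mt}, and Ding et al.~\cite{ding} proved that exponential noise gives the Permute-and-Flip mechanism of McKenna and Sheldon \cite{paf}.

Changing the noise generally changes the output distribution, already for two outcomes. Two mechanisms may still be interchangeable, in the sense that a few runs of either one can be turned into an exact sample of the other without inspecting the rest of the list. We ask which noisy max mechanisms are interchangeable with Permute-and-Flip.

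The answer depends on the two tails of the noise and on nothing in between, as long as the density is bounded. The upper tail must approach the exponential tail quickly enough, and the lower tail must be lighter than the Laplace tail. All mechanisms with these two properties simulate one another. For instance, a constant expected number of runs of Permute-and-Flip yields an exact sample of the Exponential Mechanism, and conversely. As two further examples, with independent summands:
\begin{itemize}
\item the noise $\expo(1)+\expo(b)$, where $b>1$, is interchangeable with $\expo(1)$ if and only if $b>3/2$;
\item the noise $\expo(1)-\expo(b)$, where $b>0$, is interchangeable with $\expo(1)$ if and only if $b>1$. The case $b=1$ is Laplace noise.
\end{itemize}

Section \ref{sec:prelim} gives the definitions. Section \ref{sec:equiv} proves the equivalence (Theorem \ref{thm:main}), and Section \ref{sec:limits} shows that its thresholds are sharp (Theorem \ref{thm:lower}). Related work and conclusions follow in Sections \ref{sec:related} and \ref{sec:conc}.

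\section{Background}\label{sec:prelim}
Let $D$ be a dataset and $\Omega=\{\omega_1,\dots,\omega_k\}$ a public set of outcomes. Let $q(D,\omega_i)$ be a score that changes by at most $\Delta$ when one person's data is added or removed. Given a privacy parameter $\varepsilon$, put $\lambda=\varepsilon/(2\Delta)$. For a density $f$ on $\mathbb R$, the mechanism $\NM_f$ draws $\xi_1,\dots,\xi_k$ independently from $f$ and returns
\[
\argmax_i\ \bigl(q(D,\omega_i)+\xi_i/\lambda\bigr).
\]
We write $\expo(b)$ for the exponential distribution with rate $b$. The three standard choices of $f$, all $\varepsilon$-differentially private, are the following.
\begin{enumerate}
\item \textbf{Exponential noise}: $f(x)=e^{-x}$ for $x\ge0$.
\item \textbf{Laplace noise}: $f(x)=e^{-|x|}/2$.
\item \textbf{Gumbel noise}: $f(x)=\exp(-x-e^{-x})$. This returns $i$ with probability proportional to $\exp(\lambda q(D,\omega_i))$.
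\end{enumerate}
Permute-and-Flip visits the outcomes in uniformly random order and stops at $\omega_i$ with probability $\exp(\lambda(q(D,\omega_i)-\max_jq(D,\omega_j)))$.

\begin{definition}[Simulation]
A \emph{simulator} is a randomized procedure that requests independent runs of $\NM_{f_0}$ on $D$. From each run it learns the returned outcome and the score of that outcome. It may know $\Omega$, but it has no other access to $D$. We say that $\NM_{f_0}$ \emph{simulates} $\NM_{f_1}$ if there are a simulator and a constant $C=C(f_0,f_1)$ such that, for all $\Omega,q,D,\lambda$, the output has exactly the distribution of $\NM_{f_1}$ and the expected number of runs is at most $C$.
\end{definition}

Only the final output is released, so it has whatever privacy guarantee $\NM_{f_1}$ has. The intermediate runs and their number stay confidential. The definition counts runs and does not charge for computation between them.

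\begin{definition}[Tame noise]
A bounded density $f$ is \emph{tame} if, for some $c>0$, $\alpha>1/2$ and $\beta>1$,
\[
f(x)=ce^{-x}\bigl(1+O(e^{-\alpha x})\bigr)\ \text{ as }x\to+\infty,
\qquad
f(x)=O(e^{\beta x})\ \text{ as }x\to-\infty .
\]
\end{definition}

No continuity is assumed. Exponential, Gumbel and half-logistic noise are tame. So is the sum of exponential noise and any independent bounded variable.

\section{The Equivalence}\label{sec:equiv}
Fix tame densities $f_0$ and $f_1$. We simulate $\NM_{f_1}$ by rejection sampling from $\NM_{f_0}$. The difficulty is that the acceptance probability depends on outcomes that are never seen. We show that, to accuracy better than $1/n$, the only relevant uncertainty left after $n$ runs is one number, the probability that two runs agree. We approximate the dependence on that number by a polynomial, and then remove the approximation error.

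The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $f_0$, $f_1$ and any constant $C_0$ named in a statement.

\subsection{The rejection sampler}
An \emph{item} is an index $j$ together with a weight $p_j>0$. An \emph{instance} $\I$ is a finite nonempty set of items with distinct indices. The true instance has $p_j=\exp(\lambda q(D,\omega_j))$, and each run reveals one of its items. Put $Z=\sum_jp_j$ and $w_j=p_j/Z$.

Noisy max returns the minimizer of $T_j/w_j$, where $T_j=e^{-\xi_j}$. Let $\phi(v)=f(-\log v)/v$ be the density of $T_j$, and let $\Phi(v)=\Prob[T_j>v]$. Superscripts $0$ and $1$ indicate the noise, and formulas without them hold for both noises. Shifting the noise does not change the mechanism, so we may assume $\phi(0+)=1$. After decreasing $\alpha$, we can write $\alpha=\frac12+\eta$ with $0<\eta<\frac12$ and choose $0<c\le\frac14$ so that, for all $v>0$,
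\begin{equation}\label{eq:noise}
|\phi(v)-1|\lesssim v^\alpha,\qquad
\phi(v)\lesssim(1+cv)^{-2-2\eta},\qquad
\Phi(v)\le(1+cv)^{-1-2\eta}.
\end{equation}
To get the last bound with constant $1$, note that $\Phi(v)\le1-\min(v,v_0)/2$ for some $v_0>0$, and that $\Phi(v)\lesssim v^{-1-2\eta}$. Use the first fact when $4cv\le v_0$ and the second otherwise, with $c$ small.

Define
\begin{gather*}
K_j(t)=\phi(tw_j)\prod_{i\ne j}\Phi(tw_i),\qquad
r_j(z)=\int_0^\infty K_j(t)e^{-zt}\,dt,\\
M_j(t)=(1+ctw_j)^{-1}\prod_i(1+ctw_i)^{-1-\eta}.
\end{gather*}
Conditioning on $T_j/w_j=t$ shows that $j$ wins with probability $w_jr_j(0)$. For exponential noise, with $b_i=w_i/\max_lw_l$, this probability is $b_j\int_0^1\prod_{i\ne j}(1-sb_i)\,ds$. Visiting the items at independent uniform times shows that Permute-and-Flip has the same distribution, which is the theorem of \cite{ding}.

The parameter $z\ge0$ adds a fictitious competitor whose time is $\expo(z)$. We call it \emph{padding}. By \eqref{eq:noise},
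\begin{equation}\label{eq:major}
K_j(t)\lesssim M_j(t)\prod_i(1+ctw_i)^{-\eta},\qquad M_j(t)\lesssim(1+t)^{-1-\eta}.
\end{equation}
Also $K_j(t)\ge\frac14$ for $t$ below a constant, because $\prod_{i\ne j}\Phi(tw_i)\ge1-O(t)$. Hence $r_j(z)\asymp1$ for bounded $z$.

Let $\pi_j=w_jr^0_j(0)\asymp w_j$ be the output distribution of $\NM_{f_0}$. For an item $a$ of the instance, set
\[
A(z)=\frac{r_a^1(z)}{r_a^0(z)},\qquad
\kappa(z)=\sum_jw_j^2\,r_j^0(z)^2,\qquad
\kappa=\kappa(0)=\sum_j\pi_j^2 .
\]
Fix $C_1$ with $A(0)\le C_1/2$ for all instances and all $a$. One round of Algorithm \ref{alg:rej} returns $a$ with probability $w_ar_a^1(0)/C_1$. So the algorithm has the output distribution of $\NM_{f_1}$, and it takes $C_1$ rounds on average. It remains to implement the coin.

\begin{algorithm}[h]
\DontPrintSemicolon
\Repeat{the coin lands heads}{
$a\gets$ the item returned by a fresh run of $\NM_{f_0}$\;
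using further runs, flip a coin with heads probability $A(0)/C_1$\;
}
\Return $a$\;
\caption{Simulating $\NM_{f_1}$ from $\NM_{f_0}$}\label{alg:rej}
\end{algorithm}

\subsection{Exact coins from approximate estimators}
Put $\theta=\eta/10$ and $d=\lceil8/\theta\rceil$. Fix an integer $B$ with $B^{2\theta/(2+\theta)}\ge41$. The \emph{levels} are the powers $n$ of $B$ with $n\ge n_0$, where $n_0$ is a sufficiently large constant. At level $n$ we write
\[
n^+=Bn,\qquad \delta=n^{-1/(2+\theta)},\qquad \rho=\delta^{2+2\theta}=\delta^\theta/n .
\]
Split the runs into $d$ independent streams. The \emph{data} $X_n$ consists of $d$ \emph{rows}, each being the multiset of the first $n$ items of one stream. Given $X_{n^+}$, the rows of $X_n$ are independent uniform subsamples, whatever the instance is. Let $\Sub F(X_{n^+})=\E[F(X_n)\mid X_{n^+}]$.

The next lemma adapts the envelope method of Nacu and Peres \cite{np}, in the reverse martingale form of {\L}atuszy\'nski et al.~\cite{lkpr}. Its estimators may depend on the unknown instance.

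\begin{lemma}\label{lem:coin}
Consider a family of instances with targets $\chi(\I)$ bounded away from $0$ and $1$. For each $\I$ and each level $n$, suppose we are given a set of data called \emph{typical} for $\I$, a real function $J_{\I,n}$ of the data, and a number $e_n(\I)>0$. Assume the following.
\begin{enumerate}
\item[(i)] If $X_n$ is typical for both $\I$ and $\I'$, then $|J_{\I,n}-J_{\I',n}|\le e_n(\I)$ at $X_n$, and $e_n(\I')\le10e_n(\I)$.
\item[(ii)] At every $X_{n^+}$ typical for $\I$,
\[
|\Sub J_{\I,n}-J_{\I,n^+}|\le e_n(\I),\qquad
\Sub\bigl[(1+|J_{\I,n}|)\mathbf 1_{\text{\rm not typical for }\I}\bigr]\le e_n(\I).
\]
\item[(iii)] $e_{n^+}(\I)\le e_n(\I)/41$.
\item[(iv)] As $n\to\infty$, $e_n(\I)\to0$ and $J_{\I,n}\to\chi(\I)$, uniformly over $\I$ and its typical data. Under each fixed $\I$, the probability that $X_n$ is typical tends to $1$.
\end{enumerate}
Then a single procedure outputs heads with probability exactly $\chi(\I)$ under every $\I$ in the family. It continues past level $n$ with probability at most $82e_n(\I)+\Prob[X_n\text{ is not typical for }\I]$.
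\end{lemma}

\begin{proof}
If $X_n$ is typical for some instance, define
\[
H_n=\inf_\I\bigl(J_{\I,n}-4e_n(\I)\bigr),\qquad
L_n=\inf_\I\bigl(1-J_{\I,n}-4e_n(\I)\bigr),
\]
where $\I$ ranges over the instances for which it is typical. On all other data, put $H=L=0$ at the first level, and $H_{n^+}=\Sub H_n$, $L_{n^+}=\Sub L_n$ afterwards. By (i), on data typical for $\I$,
\begin{equation}\label{eq:env}
J_{\I,n}-41e_n(\I)\le H_n\le J_{\I,n}-4e_n(\I),
\end{equation}
and the same holds for $L_n$ with $1-J_{\I,n}$. By (iv), for large $n_0$ we have $4e_n\le1$, $H_n,L_n\ge0$ and $H_n+L_n\le1$ everywhere.

If $X_{n^+}$ is typical for $\I$, then \eqref{eq:env}, (ii) and (iii) give
\[
\Sub H_n\le\Sub J_{\I,n}-4e_n+2e_n\le J_{\I,n^+}-e_n\le H_{n^+}.
\]
So $\Sub H_n\le H_{n^+}$ everywhere, and likewise $\Sub L_n\le L_{n^+}$.

At the first level, stop with heads or tails with probabilities $H$ and $L$. On reaching level $n^+$, stop with heads or tails with probabilities
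\[
\frac{H_{n^+}-\Sub H_n}{1-\Sub H_n-\Sub L_n}
\quad\text{and}\quad
\frac{L_{n^+}-\Sub L_n}{1-\Sub H_n-\Sub L_n}.
\]
Given $X_n$, the decisions up to level $n$ are independent of $X_{n^+}$. By induction, $H_n$ and $L_n$ are therefore the conditional probabilities, given $X_n$, of having stopped with heads and with tails by level $n$. In particular, a zero denominator is almost surely never met. Both claims now follow from \eqref{eq:env} and (iv).
\end{proof}

\subsection{Typical data}
Order all possible items by weight, breaking ties by index, and denote this order by $\preceq$. For an interval $U$ of the order, let $\pi(U)$ be its probability, and put
\[
\kappa_U=\sum_{j\in U}\pi_j^2,\qquad m_U=\max_{j\in U}\pi_j .
\]
Items outside the instance have $\pi_j=0$. For a row in which $j$ occurs $N_j$ times, put
\[
\hat\pi(U)=\sum_{j\in U}\frac{N_j}{n},\qquad
\hat\kappa_U=\sum_{j\in U}\frac{N_j(N_j-1)}{n(n-1)} .
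\]
We write $\hat\kappa$ when $U$ contains all items. The data is \emph{typical} for $\I$ if it contains only items of $\I$ and if, in every row and for every interval $U$,
\begin{equation}\label{eq:typ}
\bigl|\sqrt{\hat\pi(U)}-\sqrt{\pi(U)}\bigr|\le\delta,\qquad
\bigl|\sqrt{\hat\kappa_U}-\sqrt{\kappa_U}\bigr|\le\delta(\sqrt{m_U}+\delta).
\end{equation}

\begin{lemma}\label{lem:typ}
There is a constant $\gamma>0$ such that, given any typical $X_{n^+}$, the data $X_n$ is atypical with probability at most $e^{-n^\gamma}$. Unconditionally, $X_n$ is atypical with probability at most $2e^{-n^\gamma}$.
\end{lemma}

\begin{proof}
In a row of $X_{n^+}$, keep each entry independently with probability $1/B$. Exactly $n$ entries are kept with probability at least $1/(n^++1)$, and on that event they form a uniform subsample.

Fix $U$. In the original row, let $N=\sum_UN_j$, $Y=\sum_UN_j(N_j-1)$ and $N_*=\max_UN_j$. Let $\tilde N,\tilde Y$ be the same counts among the kept entries. Their means are $N/B$ and $Y/B^2$. Keeping or dropping one copy of $j$ changes $\tilde Y$ by at most $2(N_j-1)$, and the squares of these bounds sum to at most $4YN_*$. By the bounded differences inequality \cite{mcd}, except with probability $4e^{-2h^2}$,
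\[
|\tilde N-N/B|\le h\sqrt N,\qquad |\tilde Y-Y/B^2|\le2h\sqrt{YN_*}.
\]
On this event, for $h\ge1$, subsampling changes $\sqrt{\hat\pi(U)}$ by $O(h/\sqrt n)$ and changes $\sqrt{\hat\kappa_U}$ by $O(h/\sqrt n)\sqrt{N_*/n^+}$. Typicality for singletons gives $\sqrt{N_*/n^+}\le\sqrt{m_U}+\delta$.

Take $h$ to be a small constant times $\delta\sqrt n=\delta^{-\theta/2}$. Then the changes are at most half the tolerances in \eqref{eq:typ}, and so are the tolerances at level $n^+$. Intervals cut out at most $(n^+)^2$ nonempty subsets of a row. A union bound proves the first claim.

For a fixed instance, the left sides of \eqref{eq:typ} are of order $n^{-1/2}=o(\delta)$ in probability, and they vanish if $\pi(U)=0$. So the probability of typicality tends to $1$. Summing the first claim over all levels from $n$ on proves the second.
\end{proof}

Define
\begin{gather*}
u_j=\min\bigl\{\pi(\{i\preceq j\}),\,\pi(\{i\succeq j\})\bigr\},\qquad W_j=\frac1{u_j+\delta^2},\\
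y=1-\max_j\pi_j,\qquad \sigma=\delta\kappa^{3/4}(\sqrt y+\delta).
\end{gather*}
Our error tolerance for the item $a$ will be $O(\rho W_a)$. Comparing sums with integrals gives, for every decreasing function $h\ge0$,
\begin{equation}\label{eq:rank}
\sum_j\pi_jh(u_j)\le2\int_0^1h(u)\,du .
\end{equation}

Call an instance \emph{resolved} at level $n$ if $\kappa\ge\delta^{4-4\theta}$. In that case $\delta^2\le\sigma/\kappa\le2\delta^\theta$, and every row of typical data satisfies
\begin{equation}\label{eq:acc}
|\hat\kappa-\kappa|\lesssim\sigma .
\end{equation}
For $y\ge\frac12$, this follows from the second condition in \eqref{eq:typ} and $\max_j\pi_j\le\sqrt\kappa$. For $y<\frac12$, we have $\kappa\ge\frac14$, and the first condition gives $|\hat\pi_j-\pi_j|\lesssim\delta\sqrt y+\delta^2$ for every $j$. (For the most likely item, use the two intervals that form its complement.) Then \eqref{eq:acc} follows from $\hat\kappa=\sum_j\hat\pi_j^2+O(1/n)$.

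\subsection{The effect of padding}
The function $\kappa(z)$ is strictly decreasing. We have $-d\kappa/dz\gtrsim\kappa$ for bounded $z$, by the lower bound on $K_j$. We also have $\kappa(z)\lesssim\kappa/z^2$, since $K_j\lesssim1$. So we can define $R$ on $(0,\kappa]$ by
\[
R(\kappa(z))=A(z),
\]
and arguments comparable to $\kappa$ correspond to bounded $z$.

Call an instance \emph{spread} if $\max_jw_j\le1/d$. An instance that is not spread has $\kappa\asymp1$. We claim that
\begin{equation}\label{eq:M}
M_j(t)\lesssim\frac{(1+t)^{-1-\eta}}{(1+ty)(1+tu_j)},
\qquad\text{and}\qquad
M_j(t)\lesssim(1+t)^{-d}\ \text{ if $\I$ is spread}.
\end{equation}
The second bound holds because $\log(1+ctw)\ge wd\log(1+ct/d)$ for $w\le1/d$, by concavity. For the first, list the weights in decreasing order, with $w_j$ listed twice, and deal them cyclically into three piles. Pile $l$ receives at least a third of the total from position $l$ on. These three totals are $\gtrsim1,1,y$ if $j$ is the highest item, and $\gtrsim1,y,u_j$ otherwise. Applying $\prod(1+x_i)\ge1+\sum x_i$ to each pile gives
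\[
(1+ctw_j)\prod_i(1+ctw_i)\gtrsim(1+t)(1+ty)(1+tu_j).
\]
The remaining factor of $M_j$ is at most $(1+ct)^{-\eta}$.

\begin{lemma}\label{lem:basic}
Let $x,\tilde x\in[\kappa/C_0,\kappa]$.
\begin{enumerate}
\item[(a)] If $\kappa\le C_0\delta^{4-4\theta}$, then $|R(x)-1|\lesssim\rho W_a$.
\item[(b)] If $\I$ is resolved, put $t_1=\delta^{\theta/2}\kappa/\sigma$ and
\[
E_j=\int_0^\infty M_j(t)\bigl(\min(1,\delta^2t)^{1+\eta}+\mathbf 1_{t>t_1}\bigr)\,dt .
\]
Then $E_a\lesssim\rho W_a$ and $\sum_jw_j^2E_j\lesssim\kappa\rho$.
\item[(c)] If $\I$ is resolved, then $|R(x)-R(\tilde x)|\lesssim\bigl(\kappa^{\alpha-1}|x-\tilde x|+\rho\bigr)W_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_au_a\lesssim\sum_{j\succeq a}w_j^2\lesssim\kappa$ and $w_a\delta^2\lesssim\sqrt\kappa\,\delta^2\le\kappa+\delta^4$. Since $W_a\ge\frac12$, it follows that
\[
w_a^\alpha+\kappa^\alpha\lesssim(\kappa+\delta^4)^\alpha W_a .
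\]
By \eqref{eq:noise}, $|\phi^1-\phi^0|(v)\lesssim v^\alpha(1+cv)^{-2-2\eta}$ and $|\Phi^1-\Phi^0|(v)\lesssim v^{1+\alpha}(1+cv)^{-1-2\eta}$. Replace the factors of $K_a$ one at a time, and use Jensen's inequality $\sum w_j^{1+\alpha}\le(\sum w_j^2)^\alpha$. This gives
\[
|K_a^1-K_a^0|(t)\lesssim(w_a^\alpha+\kappa^\alpha)(1+t)^2M_a(t).
\]
Hence, for a spread instance and bounded $z$,
\begin{equation}\label{eq:spread}
|A(z)-1|+|dA/dz|\lesssim(\kappa+\delta^4)^\alpha W_a .
\end{equation}

(a) The instance is spread because $\delta$ is small. Apply \eqref{eq:spread} and note that $(4-4\theta)\alpha\ge2+2\theta$.

(b) We have $t_1\ge\delta^{-\theta/2}/2$. For a spread instance, $E_j\lesssim\delta^{2+2\eta}+t_1^{1-d}\lesssim\rho$, which gives both claims. Suppose the instance is not spread. Since $\min(1,\delta^2t)/(1+tu_j)\lesssim\delta^2W_j$, the first part of $E_j$ is
\[
\lesssim\delta^2W_j\int_0^\infty(1+t)^{-1-\eta}(\delta^2t)^{\eta/2}\,dt\lesssim\delta^{2+\eta}W_j .
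\]
Put $s=\sigma/\kappa\asymp\delta(\sqrt y+\delta)$. Then $(1+y/s)/s\gtrsim\delta^{-2}$, and so
\[
(1+t_1y)(1+t_1u_j)\ge\delta^\theta(1+y/s)(1+u_j/s)\gtrsim\delta^\theta(1+u_j/\delta^2).
\]
The second part of $E_j$ is therefore $\lesssim t_1^{-\eta}\delta^{2-\theta}W_j$. As $t_1\gtrsim\delta^{\theta/2-1}$, we obtain $E_j\lesssim\delta^{2+8\theta}W_j$. Finally $\kappa\asymp1$, and $\sum_jw_jW_j\lesssim\log(1/\delta)$ by \eqref{eq:rank}.

(c) The corresponding paddings satisfy $|z-\tilde z|\lesssim|x-\tilde x|/\kappa$. For a spread instance, use \eqref{eq:spread}. Otherwise $\kappa\asymp1$, and by \eqref{eq:M},
\[
|r_a(z)-r_a(\tilde z)|\lesssim|z-\tilde z|\int_0^{\delta^{-2}}\frac{(1+t)^{-\eta}}{1+tu_a}\,dt+E_a
\lesssim\bigl(|z-\tilde z|+\rho\bigr)W_a .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
For a resolved instance, there is a real polynomial $P$ of degree at most $d$ with the following property. For each constant $C_0$, if $n_0$ is large enough, then
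\[
|P(x)-R(x)|\lesssim\rho W_a\qquad\text{for }\kappa-C_0\sigma\le x\le\kappa-\sigma/C_0 .
\]
\end{lemma}

\begin{proof}
Define $\tilde r_j,\tilde A,\tilde\kappa$ like $r_j,A,\kappa$, but with all integrals cut off at $t_1$. By Lemma \ref{lem:basic}(b), for $0\le z\le1$,
\begin{equation}\label{eq:trunc}
|\tilde A(z)-A(z)|\lesssim\rho W_a,\qquad 0\le\kappa(z)-\tilde\kappa(z)\lesssim\kappa\rho\le\delta^{2\theta}\sigma .
\end{equation}
The functions $\tilde r_j$ and $-d\tilde\kappa/dz$ are Laplace transforms of positive measures on $[0,2t_1]$. On the complex disc $|z|\le1/(10t_1)$, each of them therefore differs from its value at $0$ by a relative error of at most $e^{1/5}-1<\frac14$. So $\tilde A$ is holomorphic and $O(1)$ on this disc. Also $-d\tilde\kappa/dz\gtrsim\kappa$ at $0$. By Rouch\'e's theorem, $\tilde\kappa$ has a holomorphic inverse, with values in this disc, on a disc around $\tilde\kappa(0)$ of radius $\gtrsim\kappa/t_1=\delta^{-\theta/2}\sigma$.

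Let $P$ be the Taylor polynomial of degree $d$ of $\tilde A\circ\tilde\kappa^{-1}$ at $\tilde\kappa(0)$. For $x$ in the stated range, \eqref{eq:trunc} gives $0<\tilde\kappa(0)-x\lesssim\sigma$. Thus $z=\tilde\kappa^{-1}(x)$ is real and lies in $(0,1]$. Cauchy's estimates give $|P(x)-\tilde A(z)|\lesssim\delta^{\theta(d+1)/2}\le\rho$. By \eqref{eq:trunc}, $\tilde A(z)=R(\kappa(z))+O(\rho W_a)$ and $|\kappa(z)-x|\lesssim\kappa\rho$. Lemma \ref{lem:basic}(c) finishes the proof.
\end{proof}

\subsection{Instances that fit the same data}
Suppose that some $X_n$ is typical for two instances $\I$ and $\I'$, both containing $a$. Primes will always refer to $\I'$. By \eqref{eq:typ}, for all intervals $U$,
\begin{equation}\label{eq:close}
\bigl|\sqrt{\pi(U)}-\sqrt{\pi'(U)}\bigr|\le2\delta,\qquad
\bigl|\sqrt{\kappa_U}-\sqrt{\kappa'_U}\bigr|\le\delta\bigl(\sqrt{m_U}+\sqrt{m'_U}+2\delta\bigr).
\end{equation}
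The first inequality gives $W_a'\le9W_a$ and $y+\delta^2\asymp y'+\delta^2$. The second gives $|\kappa^{1/4}-\kappa'^{1/4}|\le2\delta$. In particular, if either instance is resolved, then $\kappa\asymp\kappa'$ and $\sigma\asymp\sigma'$.

The next lemma is the main step. It shows that the two instances have nearly the same curve $R$.

\begin{lemma}\label{lem:stable}
If both instances are resolved and $\kappa_*=\min(\kappa,\kappa')$, then $|R(x)-R'(x)|\lesssim\rho W_a$ for $\kappa_*/2\le x\le\kappa_*$.
\end{lemma}

\begin{proof}
\emph{Step 1: the total weights are comparable.}
Let $p_*$ be the largest weight in $\I$. By \eqref{eq:close}, the items of $\I'$ with weight above $p_*$ have total probability at most $4\delta^2$, and $\pi'(U)\le2\pi(U)+8\delta^2$ for every interval. Therefore
\[
\kappa'\lesssim\delta^4+\frac1{Z'}\int_0^{p_*}\pi'(\{j:p_j>v\})\,dv
\lesssim\delta^4+\frac Z{Z'}\bigl(\kappa+\delta^2\sqrt\kappa\bigr).
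\]
Since $\kappa'\asymp\kappa\ge\delta^{4-4\theta}$, we get $Z'\lesssim Z$. By symmetry, $Z\asymp Z'$.

Rescale all weights by a common factor so that $Z=1$. For the rest of the proof, use $p_j$ in place of $w_j$ in the definitions of $K_j,M_j,r_j,A(z),\kappa(z)$ for both instances. For $\I'$ this rescales $t$ and $z$ by a bounded factor. It leaves $R'$ unchanged and affects the earlier bounds only by constants.

Let $\tau$ be a large constant times $\delta^2$. Call an item \emph{light} if $p_j\le\tau$, and \emph{heavy} otherwise. A heavy item of either instance has probability above $4\delta^2$. So the two instances have the same heavy items, by \eqref{eq:close} for singletons. For $0\le v\le\tau$, put
\[
F(v)=\sum_{v<p_j\le\tau}p_j,\qquad \Lambda=F(0),\qquad
Q=\sum_{j\text{ light}}p_j^2=\int_0^\tau F(v)\,dv,
\]
and let $S=\sqrt Q+\tau$ and $\zeta=\tau/S$. For the interval $U$ of light items, $\kappa_U\asymp Q$ and $m_U,m'_U\lesssim\tau$. Thus \eqref{eq:close} gives
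\begin{equation}\label{eq:lightcoll}
S\asymp S',\qquad |\kappa_U-\kappa'_U|\lesssim\tau S .
\end{equation}

\emph{Step 2: all light items have nearly the same $r_j$.}
Write $\bar t=\min(t,1/\tau)$. For a constant $c_1>0$, the spare factor in \eqref{eq:major} satisfies
\begin{equation}\label{eq:spare}
e^{-zt}\prod_i(1+ctp_i)^{-\eta}\le e^{-c_1(\Lambda+z)\bar t}.
\end{equation}
Since $Q\le\tau\Lambda$, we also have
\begin{equation}\label{eq:zeta}
(\tau\bar t)^{1/2}(1+\Lambda\bar t)e^{-c_1\Lambda\bar t}\lesssim\Bigl(\frac\tau{\Lambda+\tau}\Bigr)^{1/2}\lesssim\zeta .
\end{equation}
Let $G(t)=\prod_i\Phi(tp_i)$ and $g(z)=\int_0^\infty G^0(t)e^{-zt}dt$, so that $g(z)\asymp1$ for bounded $z$. By \eqref{eq:noise}, $|\phi-\Phi|(v)\lesssim\min(1,v)^{1/2}(1+cv)^{-1-2\eta}$. Together with \eqref{eq:spare} and \eqref{eq:zeta}, this gives $|K_j-G|\lesssim\zeta(1+t)^{-1-\eta}$ for light $j$. Hence
\begin{equation}\label{eq:flat}
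r_j^0(z)=g(z)+O(\zeta)\qquad\text{for light }j .
\end{equation}
The same holds for $\I'$, because $\zeta'\asymp\zeta$.

\emph{Step 3: the light weights nearly match.}
Write $g=g(0)$ and $g'=g'(0)$. Apply \eqref{eq:close} and \eqref{eq:flat} to the interval of weights $(v,\tau]$. This gives $F'\lesssim F+\tau$ and
\[
|gF-g'F'|\lesssim\zeta F+\sqrt{\tau F}+\tau .
\]
Integrating over $v$, with Cauchy--Schwarz for the middle term, gives $|gQ-g'Q'|\lesssim\tau S$. From \eqref{eq:lightcoll} and \eqref{eq:flat} we get $|g^2Q-g'^2Q'|\lesssim\tau S$. The identity
\[
gQ(g-g')=(g^2Q-g'^2Q')-g'(gQ-g'Q')
\]
shows that $Q|g-g'|\lesssim\tau S$. Also $\tau^2|g-g'|\lesssim\tau S$, so $|g-g'|\lesssim\zeta$. We conclude that
\begin{equation}\label{eq:F}
|F-F'|\lesssim\zeta F+\sqrt{\tau F}+\tau,\qquad |Q-Q'|\lesssim\tau S .
\end{equation}
Now $F(v)\le\min(\Lambda,Q/v)\le\sqrt{\Lambda Q/v}$, so $\zeta F(v)\le\tau\sqrt{\Lambda/v}$. Because $\alpha>\frac12$, it follows that
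\begin{equation}\label{eq:Fint}
\int_0^\tau|F-F'|(v)\,v^{\alpha-1}dv\lesssim\tau^{1+\eta}\sqrt{\Lambda+\tau}.
\end{equation}

\emph{Step 4: padding to equal total weight.}
Take bounded $z,z'\ge0$ with $Z+z=Z'+z'$. The heavy items agree, so $\Lambda+z=\Lambda'+z'$. Choose $v_1\in(0,1]$ with $\Phi(v_1)\ge\frac12$ for both noises, and put $\psi(v)=-1-v^{-1}\log\Phi(v)$ on $(0,v_1]$. Since $\phi/\Phi=1+O(v^\alpha)$ there, we have $\psi(v)=O(v^\alpha)$, and the derivative satisfies $\dot\psi(v)=O(v^{\alpha-1})$ almost everywhere. For $t\le v_1/\tau$,
\[
e^{-zt}\prod_{j\text{ light}}\Phi(tp_j)
=\exp\Bigl(-(\Lambda+z)t-\int_0^\tau F(v)\,t^2\dot\psi(tv)\,dv\Bigr).
\]
By \eqref{eq:Fint}, the exponents for the two instances differ by
\[
O\bigl(t^{1+\alpha}\tau^{1+\eta}\sqrt{\Lambda+\tau}\bigr)=O\bigl((\tau t)^{1+\eta}(1+\Lambda t)\bigr).
\]
If $j$ belongs to both instances, then $K_je^{-zt}$ is the displayed product times a factor that is the same for both. Consequently
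\[
|K_je^{-zt}-K_j'e^{-z't}|\lesssim\bigl(K_je^{-zt}+K_j'e^{-z't}\bigr)(\tau\bar t)^{1+\eta}(1+\Lambda\bar t).
\]
This bound is trivial for $t>v_1/\tau$, and it also holds with $G$ in place of $K_j$. Integrate it using \eqref{eq:major} and \eqref{eq:spare}, and for $G$ also \eqref{eq:noise} and \eqref{eq:zeta}. We obtain
\[
|r_j(z)-r_j'(z')|\lesssim E_j+E_j'\quad\text{for both noises},\qquad |g(z)-g'(z')|\lesssim\zeta .
\]
Lemma \ref{lem:basic}(b) now gives $|A(z)-A'(z')|\lesssim\rho W_a$. It also shows that the heavy items contribute $O(\kappa\rho)$ to $\kappa(z)-\kappa'(z')$. By \eqref{eq:flat} and \eqref{eq:F}, the light items contribute $O(|Q-Q'|+\zeta S^2)=O(\tau S)$. Since $S\lesssim\sqrt{\min(\kappa,\tau)}$ and $\frac12<\alpha<1$,
\begin{equation}\label{eq:kmatch}
\kappa^{\alpha-1}|\kappa(z)-\kappa'(z')|
\lesssim\rho+\tau\kappa^{\alpha-1}\sqrt{\min(\kappa,\tau)}
\le\rho+\tau^{1+\eta}\lesssim\rho .
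\end{equation}

\emph{Step 5: conclusion.}
Choose bounded $z,z''\ge0$ with $\kappa(z)=\kappa'(z'')=x$. By symmetry, assume $Z+z\ge Z'+z''$, and put $z'=Z+z-Z'\ge0$. Step 4 gives
\[
R(x)=A(z)=R'(\kappa'(z'))+O(\rho W_a).
\]
By \eqref{eq:kmatch} and Lemma \ref{lem:basic}(c) for $\I'$, the right side is $R'(x)+O(\rho W_a)$.
\end{proof}

\subsection{The acceptance coin}
For a polynomial $P$ of degree at most $d$, let $\hat P(x_1,\dots,x_d)$ be its polar form. This is the unique symmetric function that is affine in each variable and satisfies $\hat P(x,\dots,x)=P(x)$. By uniqueness, taking polar forms commutes with affine changes of variable. All norms on polynomials of degree at most $d$ are equivalent, so we have the following fact.
\begin{itemize}
\item[$(*)$] If $|P|\le m$ on an interval of length $\ell$, and all $x_i$ are within distance $h\ell$ of that interval, then $|\hat P(x_1,\dots,x_d)|\lesssim m(1+h)^d$.
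\end{itemize}

\begin{lemma}\label{lem:accept}
Given an item $a$ of the true instance, the coin in Algorithm \ref{alg:rej} can be flipped exactly with $O(u_a^{\theta/2-1})$ runs in expectation.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:coin} to the family of all instances containing $a$, with $\chi=A(0)/C_1$. Let $P_{\I,n}$ be the polynomial of Lemma \ref{lem:poly} if $\I$ is resolved at level $n$, and the constant $1$ otherwise. Let $\hat\kappa_1,\dots,\hat\kappa_d$ be the values of $\hat\kappa$ in the $d$ rows. For a large constant $C_2$, set
\[
J_{\I,n}=\hat P_{\I,n}(\hat\kappa_1,\dots,\hat\kappa_d)/C_1,\qquad
e_n(\I)=C_2\rho W_a=C_2\delta^{2\theta}\frac{\delta^2}{u_a+\delta^2}.
\]

(i) We have already seen that $W_a'\le9W_a$. If both instances are resolved, then $\sigma\asymp\sigma'$, and $|\kappa-\kappa'|\lesssim\sigma$ by \eqref{eq:acc}. By Lemmas \ref{lem:poly} and \ref{lem:stable}, the two polynomials differ by $O(\rho W_a)$ on $[\kappa_*-2\sigma,\kappa_*-\sigma]$. If only one instance is resolved, say $\I$, then $\kappa\lesssim\delta^{4-4\theta}$. By Lemmas \ref{lem:basic}(a) and \ref{lem:poly}, the polynomials then differ by $O(\rho W_a)$ on $[\kappa-2\sigma,\kappa-\sigma]$. In both cases, apply $(*)$ and \eqref{eq:acc}. If neither instance is resolved, the polynomials are equal.

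(ii) Each $\hat\kappa_i$ is an average over pairs of entries, so its mean under subsampling is its value in the full row. The rows are subsampled independently. Hence $C_1\Sub J_{\I,n}$ is $\hat P_{\I,n}$ evaluated at the statistics of $X_{n^+}$.

If $\I$ is unresolved at level $n^+$, both polynomials are $1$. Otherwise let $\sigma^+\asymp\sigma$ be the value of $\sigma$ at level $n^+$. By Lemma \ref{lem:poly} or Lemma \ref{lem:basic}(a), both polynomials are within $O(\rho W_a)$ of $R$ on $[\kappa-2\sigma^+,\kappa-\sigma^+]$. Now $(*)$ and \eqref{eq:acc} give the first inequality in (ii).

A resolved instance has $\sigma\ge\delta^5$, so $(*)$ gives $|J_{\I,n}|\lesssim\delta^{-5d}$ on all data. The second inequality then follows from Lemma \ref{lem:typ}.

(iii) This holds by the choice of $B$.

(iv) We have $e_n\le C_2\delta^{2\theta}$. For an unresolved instance, $|1-A(0)|\lesssim\delta^{2\theta}$ by Lemma \ref{lem:basic}(a). For a resolved instance, each $x\in[\kappa-2\sigma,\kappa-\sigma]$ corresponds to a padding $z\lesssim\sigma/\kappa\lesssim\delta^\theta$. So
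\[
|R(x)-A(0)|\lesssim\int_0^\infty(1+t)^{-1-\eta}\min(1,zt)\,dt\lesssim\delta^{\theta\eta}.
\]
Applying $(*)$ to $P_{\I,n}-A(0)$ gives the uniform convergence. The last requirement of (iv) is in Lemma \ref{lem:typ}.

By Lemmas \ref{lem:coin} and \ref{lem:typ}, the coin is exact, and its expected number of runs is
\[
\lesssim1+\sum_{\text{levels }n}n\bigl(\rho W_a+e^{-n^\gamma}\bigr)
\lesssim1+\sum_{\text{levels }n}\frac{\delta^\theta}{u_a+\delta^2}
\lesssim u_a^{\theta/2-1}.
\]
For the last step, split the sum at $\delta^2=u_a$ and bound each part by a geometric series.
\end{proof}

By Lemma \ref{lem:accept} and \eqref{eq:rank}, one round of Algorithm \ref{alg:rej} uses
\[
O\Bigl(\sum_a\pi_au_a^{\theta/2-1}\Bigr)=O\Bigl(\int_0^1u^{\theta/2-1}du\Bigr)=O(1)
\]
runs in expectation. The expected number of rounds is $C_1$, so Wald's identity yields our main result.

\begin{theorem}\label{thm:main}
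For any two tame densities $f_0$ and $f_1$, the mechanism $\NM_{f_1}$ can be sampled exactly from runs of $\NM_{f_0}$ and the scores of the outcomes they return. The expected number of runs is bounded by a constant that depends only on $f_0$ and $f_1$. In particular, Permute-and-Flip, the Exponential Mechanism, and Report Noisy Max with any tame noise all simulate one another.
\end{theorem}

\section{The Limits of the Equivalence}\label{sec:limits}
There is one obstruction for each tail. A heavy lower tail favors outcomes that the simulator rarely sees. A slowly converging upper tail makes the output depend on the number of competitors, which the simulator can learn only from repeated outcomes.

\begin{theorem}\label{thm:lower}
Let $f$ be a bounded density with $f(x)\sim ce^{-x}$ as $x\to+\infty$, where $c>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\int e^{-x}f(x)\,dx=\infty$, as for Laplace noise;
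\item[(b)] $f(x)=ce^{-x}\bigl(1+(b+o(1))e^{-\alpha x}\bigr)$ as $x\to+\infty$, with $b\ne0$ and $0<\alpha\le\frac12$.
\end{enumerate}
Then no noisy max mechanism with tame noise simulates $\NM_f$. Hence Theorem \ref{thm:main} becomes false if either $\alpha=\frac12$ or $\beta=1$ is allowed.
\end{theorem}

\begin{proof}
Simulators can be composed, and their bounds on the expected number of runs multiply. By Theorem \ref{thm:main}, we may therefore assume that the available mechanism is the Exponential Mechanism. Suppose that the number $N$ of runs always satisfies $\E N\le C$. Shift $f$ so that $\phi(0+)=1$; in case (b) this multiplies $b$ by a positive constant.

We use finitely many small instances at a time. Hide each at uniformly random positions in one large set $\Omega$, and give all other outcomes a common very low score. Below, $o(1)$ refers to lowering this score and enlarging $\Omega$. With probability $1-o(1)$, neither a run nor the simulator returns a low-score outcome. Given the transcript, the unseen hidden items are uniformly placed among the unseen positions. So, with probability $1-o(1)$, the simulator returns an item that it has seen.

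(a) Take two items with weights $1$ and $w$. The second is seen with probability at most $Cw$, by Wald's identity. So its probability under $\NM_f$ satisfies
\[
w\int_0^\infty\phi(tw)\Phi(t)\,dt\le Cw .
\]
Letting $w\to0$ and using Fatou's lemma gives $\E e^{-\xi}=\int_0^\infty\Phi\le C$, a contradiction.

(b) By (a), we may assume $\E e^{-\xi}<\infty$. Markov's inequality and the argument for \eqref{eq:noise} then give $\Phi(v)\le(1+c_2v)^{-1}$ for some $c_2>0$.

Let $\I_k$ have $k$ items of weight $2$ and $2k$ items of weight $1$. The Exponential Mechanism picks each of the two classes with probability $\frac12$. Let $h_k$ be the probability that $\NM_f$ picks weight $2$, and put $w=1/(4k)$. Subtracting the probabilities of the two classes gives
\[
h_k-\tfrac12=\tfrac14\int_0^\infty\bigl[\phi(2tw)\Phi(tw)-\phi(tw)\Phi(2tw)\bigr]\,\Phi(2tw)^{k-1}\Phi(tw)^{2k-1}\,dt .
\]
The bracket divided by $w^\alpha$ is $O(t^\alpha)$ and tends to $b(2^\alpha-1)t^\alpha$ as $k\to\infty$. The remaining product is $O((1+t)^{-3})$ for large $k$ and tends to $e^{-t}$. By dominated convergence, $h_k\to\frac12$, and $|h_k-\frac12|\gtrsim k^{-\alpha}\ge k^{-1/2}$ for large $k$.

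For $K>k$, couple the simulator's executions on $\I_k$ and $\I_K$. Suppose that the transcripts agree after $i-1$ runs. The items seen so far have total probability at most $(i-1)/(2k)$ in either instance, and a new item appears at a uniform unseen position. So the next answers can be coupled to differ with probability at most $i/k+o(1)$. Let $N$ be the number of runs on $\I_K$. Then
\[
|h_k-h_K|\le\sum_{i\le\sqrt k}\frac ik\,\Prob[N\ge i]+\Prob[N>\sqrt k]+o(1)
\le2\,\E\min(1,N^2/k)+o(1).
\]
Take $k=4^l$ for $m$ consecutive large values of $l$. Take $K$ so large that $|h_k-h_K|\gtrsim2^{-l}$ for all of them. Multiplying by $2^l$ and summing gives
\[
m\lesssim\E\sum_{l\ge0}\min(2^l,N^22^{-l})+o(1)\lesssim C+o(1).
\]
This is false for large $m$.
\end{proof}

The two examples in Section \ref{sec:intro} follow. The density of $\expo(1)+\expo(b)$ is proportional to $e^{-x}-e^{-bx}$ on $x\ge0$, so it has $\alpha=b-1$. The density of $\expo(1)-\expo(b)$ is proportional to $\min(e^{-x},e^{bx})$, so it has $\beta=b$.

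\section{Related Work}\label{sec:related}
The closest result is the identity of Ding et al.~\cite{ding}, which concerns exponential noise alone. McKenna and Sheldon \cite{paf} had observed that Permute-and-Flip and the Exponential Mechanism are the same rejection sampler, run without and with replacement. That description uses uniform proposals and the maximum score.

Shekelyan and Loukides \cite{lip} gave a common privacy proof for a class of noise distributions. They also rederived the identity by exponentiating the noisy scores, which is the form we use in Section \ref{sec:equiv}. Their class is defined by a privacy guarantee, whereas Theorems \ref{thm:main} and \ref{thm:lower} concern reductions between mechanisms.

Ding et al.\ asked for versions of Permute-and-Flip that work when the outcomes are too many to list. Gillenwater et al.~\cite{joint} gave one for top-$k$ selection, and Benvenuti, Rao and Hale \cite{brh} gave one for words under Hamming distance. Both exploit the structure of the problem to count groups of outcomes with equal scores. Theorem \ref{thm:main} needs no such structure and holds in both directions for every pair of tame noises, but it bounds only the number of runs.

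Exact simulation from samples of an unknown distribution is the Bernoulli factory problem of Keane and O'Brien \cite{ko}. The envelopes in Lemma \ref{lem:coin} come from \cite{np,lkpr}. The use of higher-order polynomial corrections to obtain faster factories is due to Holtz, Nazarov and Peres \cite{hnp}. Dughmi et al.~\cite{dhkn} used factories for black-box reductions in mechanism design. Estimating $\sum_j\pi_j^2$ by counting repeats is standard in distribution testing \cite{gr}.

\section{Conclusions}\label{sec:conc}
Up to a constant expected number of runs, Permute-and-Flip is the same mechanism as Report Noisy Max with any tame noise, and neither tail exponent in the definition of tameness can be relaxed. Among the three standard variants, the exponential and Gumbel versions are interchangeable, and neither simulates the Laplace version.

Two questions remain. Our constants are large and the envelopes in Lemma \ref{lem:coin} are infima over instances, so we have not shown that the computation between runs can be made efficient. We also do not know whether Laplace noise simulates tame noise.

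\end{document}
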